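# When Do Value and Policy Regularities Compound? Minimax Rates for Classification-based Policy Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** A large reinforcement learning problem may be tractable because its value function is smooth, or because its optimal policy is simple. Classification-based approximate policy iteration (CAPI) was designed to draw on both properties, but its known guarantees never improve on the rate that smoothness gives alone. We ask whether the two regularities together allow a faster rate than either one separately. For Hölder-smooth two-action problems with a Hölder-smooth switching surface and an action-gap condition, we show that they do, by a polynomial factor. We determine the minimax rate, up to logarithms, on a range of parameters that includes transversally crossing action values, and we identify exactly when the gain occurs in that range. The rate is attained by CAPI with a multiscale policy evaluation step. To our knowledge, it is new even for binary classification.

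## I. Introduction

This paper studies how many transitions are needed to learn a near-optimal policy in a discounted Markov Decision Process (MDP) with a continuous state space. Two kinds of structure can help. The action-value function may be smooth, which is what regression-based methods use. The optimal policy may have a simple switching surface, which is what classification-based methods use [2], [3].

Farahmand, Precup, Barreto and Ghavamzadeh [1] proposed CAPI in order to use both. CAPI alternates between estimating an action-value function and fitting a policy to it under an action-gap-weighted classification loss. One term of their error bound is the largest error of the value estimate raised to the power $1+\zeta$, where $\zeta$ is the action-gap exponent. Acting greedily on the estimate already achieves this term [4]. The bound therefore leaves a basic question unanswered: *can the two regularities together give a faster rate than either gives alone?* When they can, we say that they **compound**.

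We answer this question for $\beta$-Hölder MDPs on $[0,1]^d$ whose optimal policy switches across the graph of an $\alpha$-Hölder function. Put $\bar\zeta=\max\{1,1/\beta\}$ and

$$
\kappa(\xi)=\min\Big\{\xi,\frac1\beta\Big\}+(d-1)\min\Big\{\frac\xi\alpha,\frac1\beta\Big\},
\qquad
E=\min_{\zeta\le\xi\le\bar\zeta}\ \frac{1+\xi}{2+\kappa(\xi)}. \tag{1}
$$

Our main result is that an instance of CAPI has performance loss $O(n^{-E}\log^4n)$ after $n$ transitions. This holds with rollouts, and with batch data if $\beta\ge d/2$ or the discount factor is zero. No algorithm does better than order $n^{-E}$ when $\beta\zeta\le1$ or $1/\zeta$ is an odd integer. In particular, the result is sharp for all $\alpha$ and $\beta$ when $\zeta=1$, the exponent of a transversal crossing.

For example, take $d=5$, $\beta=3$, $\alpha=8$ and $\zeta=1$. Reaching loss $\varepsilon$ requires order $\varepsilon^{-11/6}$ samples under value regularity alone, and order $\varepsilon^{-7/4}$ under policy regularity alone. Under both, $\tilde O(\varepsilon^{-17/12})$ samples suffice.

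The key step is a new bound on the policy improvement error. It shows that CAPI does not need a value estimate that is accurate at every state. The estimate only has to be accurate on average over thin regions lying between two candidate switching surfaces.

## II. Background and Notation

### A. Markov Decision Processes

The state space is $[0,1]^d$ with $d\ge2$, and $\nu$ is the uniform distribution on it. Integrals are taken with respect to $\nu$ unless indicated otherwise. We write a state as $x=(u,z)$, with $u\in[0,1]^{d-1}$. The actions are $0$ and $1$. Rewards lie in $[-1,1]$ and have mean $r(x,a)$, the transition kernel is $P$, and $\gamma\in[0,1)$ is the discount factor. The functions $V^\pi,Q^\pi,V^*,Q^*$ have their usual meanings, and

$$
(P^\pi Q)(x,a)=\int Q(y,\pi(y))\,P(dy|x,a),\qquad T^\pi Q=r+\gamma P^\pi Q .
$$

The performance loss of a policy is $\mathrm{Loss}(\pi)=\int(V^*-V^\pi)$.

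The learner observes $n$ transitions $(X_i,A_i,R_i,X_i')$. In the **batch model** they are i.i.d., with $X_i\sim\nu$ and an independent uniform action $A_i$. In the **rollout model** the learner chooses the actions. It also chooses whether each transition starts from the previous end state or from a fresh draw of $\nu$. The rollout model can simulate the batch model.

### B. Regularities of the MDP

Let $\Delta_Q=Q(\cdot,1)-Q(\cdot,0)$, so that $|\Delta_Q|$ is the action gap of $Q$, and let $\Delta=\Delta_{Q^*}$. For a function $f$ of $u$, define the policy $\pi_f(u,z)=\mathbb I\{z\ge f(u)\}$. The norm $\|\cdot\|_{C^s}$ bounds the derivatives up to order $k=\lceil s\rceil-1$ and the $(s-k)$-Hölder constants of those of order $k$. Fix $\alpha,\beta,\zeta>0$ and $B\ge1$.

**Assumption A1 (Value regularity).** For each action $a$ and each bounded measurable $V$, we have $\|r(\cdot,a)\|_{C^\beta}\le B$ and $\|\int V(y)P(dy|\cdot,a)\|_{C^\beta}\le B\|V\|_\infty$.

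**Assumption A2 (Policy regularity).** There is $f^*:[0,1]^{d-1}\to[\frac14,\frac34]$ with $\|f^*\|_{C^\alpha}\le B$ such that $\pi^*=\pi_{f^*}$ is greedy with respect to $Q^*$.

**Assumption A3 (Action gap).** For all $\varepsilon>0$, $\nu\{|\Delta|\le\varepsilon\}\le B\varepsilon^\zeta$.

**Assumption A4 (Concentrability).** For all $(x,a)$, $P(\cdot|x,a)\le B\nu$.

Assumption A3 concerns only $Q^*$, whereas [1] imposes a gap condition on every policy in the policy space. Unlike that condition, A3 excludes ties of positive measure, as in [7], [8]. Assumption A4 is the uniform condition of Munos [9].

Throughout, $c$ and $C$ are positive constants that depend only on $d,\alpha,\beta,\zeta,\gamma,B$, and $n$ is sufficiently large in terms of these. By A1 and A2, $\Delta$ is $\beta$-Hölder and vanishes on the graph of $f^*$. Hence

$$
|\Delta(u,z)|\le C|z-f^*(u)|^{1/\bar\zeta}. \tag{2}
$$

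So A3 can hold only if $\zeta\le\bar\zeta$, which we assume from now on.

## III. CAPI with Multiscale Policy Evaluation

The outer loop is that of [1]. Since $\nu$ is known, we integrate the classification loss against $\nu$ itself.

> **Algorithm** CAPI$(\Pi,\nu,K)$
>
> **Initialize** $\pi_0$ as described in Section III-B.
>
> **For** $k=0,\dots,K-1$:
>
> 1. $\hat\Delta\leftarrow\mathrm{PolicyEval}(\pi_k)$
> 2. $\pi_{k+1}\leftarrow\arg\min_{\pi\in\Pi}\int|\hat\Delta|\ \mathbb I\big\{\pi\ne\mathbb I\{\hat\Delta\ge0\}\big\}$

Set $K=\lceil\log n/(1-\gamma)\rceil$, $m=\lfloor n/(K+1)^2\rfloor$ and $N=m/\log n$. Every regression below uses $m$ fresh transitions or rollouts, and at most $n$ transitions are used in total. The algorithm does not use $\zeta$.

### A. Policy Space

For $j\ge0$ define

$$
w_j=2^{-j},\qquad h_j=w_j^\alpha,\qquad v_j(b)=(w_j\vee b)^{d-1}(h_j\vee b),
$$

$$
\tau_j=\min_b\big\{b^\beta+(Nv_j(b))^{-1/2}\big\}.
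$$

The minimum is over powers of two in $[n^{-1/\beta},1]$, and $b_j$ denotes a minimizer. Since $b^d\le v_j(b)\le1$ and $cv_j\le v_{j+1}\le v_j$, we have

$$
N^{-1/2}\le\tau_j\le CN^{-\beta/(2\beta+d)}<1,\qquad \tau_j\le\tau_{j+1}\le C\tau_j. \tag{3}
$$

Let $J$ be the least $j$ with $h_j\le\tau_j^{\bar\zeta}$. Then $h_J\to0$, $h_J\ge cn^{-\bar\zeta/2}$ and $J\le C\log n$.

Let $\mathcal P$ be the set of polynomials in $u$ of degree less than $\alpha$ with coefficients in $h_J\mathbb Z\cap[-C_0,C_0]$. A **tree** assigns some $p_I\in\mathcal P$ to each dyadic cube $I\subset[0,1]^{d-1}$ of side $w_j$, for $0\le j\le J$, subject to two rules:

- If $j\ge1$, then on $I$ the polynomial $p_I$ is within $C_0h_j$ of the polynomial of the parent cube.
- If $j=J$, then $p_I$ maps $I$ into $[0,1]$.

Write $f_j$ for the piecewise polynomial at level $j$ of a tree. The policy space $\Pi$ consists of the policies $\pi_{f_J}$ of all trees. We take $C_0=C_0(d,\alpha,B)$ so large that rounding the coefficients of the Taylor polynomials of $f^*$ produces a tree $(f_j^*)$. This tree satisfies $\|f_j^*-f^*\|_\infty\le Ch_j$.

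A **slab** of level $j\le J$ is specified by a dyadic cube $I$ of side $w_j$ and two polynomials $p,p'\in\mathcal P$. Its function and its size are

$$
s=\mathbb I\{u\in I\}(\pi_p-\pi_{p'}),\qquad \mu(s)=w_j^{d-1}\Big(h_j+\sup_I|p-p'|\Big).
$$

We write $j(s)$ for the level of $s$. There are at most $n^C$ slabs.

### B. Policy Evaluation

Let $S_b$ be the orthogonal projection onto piecewise polynomials of degree less than $\beta$ on the dyadic cubes of side $b$ in $[0,1]^d$. Let $S_b(x,y)$ be its kernel. $\mathrm{PolicyEval}(\pi)$ has two steps.

**Step 1: targets.** This step produces $m$ triples $(X_i,A_i,Y_i)$ with $(X_i,A_i)$ uniform.

In the rollout model, $Y_i$ is the discounted sum of the first $K$ rewards obtained by starting at $(X_i,A_i)$ and then following $\pi$.

In the batch model, let $b_*$ be the least power of two with $Nb_*^d\ge\log n$. Starting from $Q_0=0$, compute for $l=0,\dots,K-1$

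$$
Q_{l+1}(x,a)=\frac2m\sum_{i=1}^m\mathbb I\{A_i=a\}\,S_{b_*}(x,X_i)\big[R_i+\gamma Q_l(X_i',\pi(X_i'))\big]. \tag{4}
$$

On $m$ further transitions, set $Y_i=R_i+\gamma Q_K(X_i',\pi(X_i'))$.

**Step 2: multiscale fit.** Put $Z_i=(4A_i-2)Y_i$ and $\hat g_b=\frac1m\sum_iZ_iS_b(\cdot,X_i)$. Return a linear combination $\hat\Delta$ of slabs that minimizes

$$
\max_s\ \frac{\big|\int(\hat\Delta-\hat g_{b_{j(s)}})\,s\big|}{\tau_{j(s)}\,\mu(s)}. \tag{5}
$$

To initialize CAPI in either model, run (4) with $\max_{a'}Q_l(X_i',a')$ in place of $Q_l(X_i',\pi(X_i'))$, and let $\pi_0$ be greedy with respect to $Q_K$.

Given the required integrals, (5) is a linear program of size polynomial in $n$. The classification step is a dynamic program over the dyadic cubes, also of polynomial size.

## IV. Theoretical Analysis

We first bound the error of one improvement step, then the loss of the final policy. We then give lower bounds. Define

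$$
L(\pi)=\int|\Delta|\,\mathbb I\{\pi\ne\pi^*\}=\int\Delta\,(\pi^*-\pi).
$$

### A. Approximate Policy Improvement Error

We measure evaluation error in the seminorm

$$
\|e\|_{\mathrm{slab}}=\max_s\frac{|\int es|}{\tau_{j(s)}\,\mu(s)}.
$$

**Theorem 1.** *Assume A1–A3. Suppose that $\hat\Delta-\Delta=e_1+e_2$, where $\|e_1\|_{\mathrm{slab}}\le C_1$ and $\|e_2\|_\infty\le\eta$. Let $\hat\pi$ minimize the gap-weighted loss defined by $\hat\Delta$ over $\Pi$. Then*

$$
L(\hat\pi)\le C\big(N^{-E}\log n+\eta^{1+\zeta}\big),
$$

*where $C$ also depends on $C_1$.*

Appendix B contains the proof. The term $\eta^{1+\zeta}$ is the counterpart of the evaluation term in [1, Theorem 1]. The gain comes from $e_1$, which may be large at individual states as long as its slab averages are small. The gap weights make this possible: minimizing the weighted loss amounts to maximizing $\int\hat\Delta\pi$, which is linear in $\hat\Delta$, so errors of opposite signs cancel.

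### B. Performance Loss of CAPI

**Theorem 2.** *Assume A1–A4. In the rollout model, and in the batch model with $\gamma=0$,*

$$
\mathbb E\,\mathrm{Loss}(\pi_K)\le Cn^{-E}\log^4n .
$$

*In the batch model with $\gamma>0$, the same bound holds with $\min\{E,(1+\zeta)\beta/d\}$ in place of $E$.*

This is also proved in Appendix B. Since $E\le(1+\zeta)/2$, the two exponents agree whenever $\beta\ge d/2$.

The worst-case greedy policy error $d(\Pi)$ of [1] does not appear. The initialization places CAPI near $\pi^*$, where the gap condition makes the iteration contract. This is the familiar Newton-like behavior of policy iteration [10].

### C. Lower Bounds and the Compounding Region

Call $(\beta,\zeta)$ **admissible** if $\beta\zeta\le1$ or $1/\zeta$ is an odd integer. These are the cases in which the model crossing $\operatorname{sign}(y)|y|^{1/\zeta}$ is $\beta$-Hölder. With $\theta=(d-1)/\alpha$, the exponents associated with a single regularity are

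$$
E_V=\frac{1+\zeta}{2+d/\beta},\qquad E_\Pi=\inf_{\xi\ge\zeta}\frac{1+\xi}{2+\xi(1+\theta)}.
$$

**Theorem 3.** *Let $(\beta,\zeta)$ be admissible and let $B\ge B_0(d,\alpha,\beta,\zeta)$. For every $\gamma\in[0,1)$ and every learner in either data model, the worst-case expected performance loss is at least*

1. *$cn^{-E}$ over the MDPs satisfying A1–A4;*
2. *$cn^{-E_V}$ if A2 is dropped;*
3. *$n^{-E_\Pi-o(1)}$ if A1 is dropped.*

**Corollary 4.** *Under the conditions of Theorem 3, the minimax loss under A1–A4 is $n^{-E}$ up to a factor of order $\log^4n$. This holds in the rollout model, and in the batch model if $\gamma=0$ or $\beta\ge d/2$. Moreover, $E\ge\max\{E_V,E_\Pi\}$, with strict inequality if and only if*

$$
\beta\zeta<\max\{1,\alpha\}\qquad\text{and}\qquad\big(\beta\zeta>1\ \text{ or }\ \alpha<d-1\big).
$$

Both results are proved in Appendix C.

The exponent has a geometric interpretation. Suppose we must decide whether to shift the switching surface by $h=t^\xi$ in a region where the gap has size $t$. Policy regularity lets us pool observations over a box of width $h^{1/\alpha}$ and height $h$. Value regularity lets us pool them over a cube of side $t^{1/\beta}$. With both, we may take the longer side *in each direction separately*, which gives a box of volume $t^{\kappa(\xi)}$. The decision is hard when $nt^{2+\kappa(\xi)}\approx1$, and wrong decisions along the whole surface cost $t^{1+\xi}$.

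## V. Comparison with Other Work

The analyses of classification-based policy iteration in [1], [3] add an evaluation error to a classification error. The fast rates of [4], [5] convert an error in the value function into a smaller loss for the greedy policy. Smooth action-value functions cannot be estimated faster than the regression rate $n^{-\beta/(2\beta+d)}$ [11]. A bound containing the $(1+\zeta)$-th power of that error therefore cannot go below $n^{-E_V}$.

For $\gamma=0$, our setting contains binary classification with a uniform marginal: given a label $Y\in\{\pm1\}$, use the reward $(2A-1)Y$. There $E_V$ is the exponent of Audibert and Tsybakov [6]. For $\theta<1$, $E_\Pi$ is the exponent of Mammen and Tsybakov [7], [8]. Audibert and Tsybakov treat assumptions on the regression function and on the decision set as alternatives. Recent work on boundary classes [12], [13] studies other margin conditions. Our results give the rate when both kinds of assumption hold.

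The closest precedent is in econometrics. For a *linear* boundary, Horowitz [14], [15] showed that smoothness improves the optimal rate for the parameter to $n^{-\beta/(2\beta+1)}$. Its square is the limit of our rate as $\alpha\to\infty$, for $\zeta=1$ and $\beta\ge1$. Gao and Xu [16] attain Horowitz's rate in low dimensions by maximizing a score weighted by an undersmoothed regression estimate. In our terms, this is one gap-weighted classification step. Chen and Gao [17] give minimax rates for integrals of a smooth function over submanifolds.

The idea of averaging estimation error along a surface is thus not ours. We add nonparametric surfaces, general gap exponents, the matching lower bounds and the sequential setting. Fitting a function by controlling its residual averages at all scales, as in (5), goes back to Nemirovski [18].

## VI. Conclusion and Future Work

Value and policy regularities can compound, and CAPI can realize the full gain. To do so, its evaluation step should be tuned to the regions on which candidate policies disagree.

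Two cases remain unresolved. When $(\beta,\zeta)$ is not admissible, Theorem 2 holds, but we do not claim that it is sharp. For batch data with $\gamma>0$ and $E>(1+\zeta)\beta/d$, our upper and lower exponents differ. It would also be useful to remove the logarithms, adapt to $\alpha$ and $\beta$, and allow more actions or an unknown sampling distribution.

## Appendix A. Concentration Inequalities

We use Bernstein's inequality in the following form. If $W_1,\dots,W_m$ are i.i.d. with $|W_i|\le M$ and variance at most $\sigma^2$, then with probability at least $1-2e^{-x}$ their average is within $\sqrt{2\sigma^2x/m}+4Mx/(3m)$ of its mean.

The kernel $S_b(x,y)$ is bounded by $Cb^{-d}$ and vanishes unless $x$ and $y$ lie in the same cube. Hence $S_b$ is bounded on $L_1$ and $L_\infty$, uniformly in $b$. It reproduces polynomials of degree less than $\beta$, so $\|S_bg-g\|_\infty\le C\|g\|_{C^\beta}b^\beta$.

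**Lemma 5.** *Let $(X_i,Z_i)_{i\le m}$ be i.i.d. with $X_i\sim\nu$ and $|Z_i|\le C_1$. Suppose that $g(x)=\mathbb E[Z_i|X_i=x]$ satisfies $\|g\|_{C^\beta}\le C_1$, and put $\hat g_b=\frac1m\sum_iZ_iS_b(\cdot,X_i)$. For any fixed $\lambda>0$, each of the following holds with probability at least $1-n^{-\lambda}$, with $C$ depending also on $C_1$ and $\lambda$.*

*(a) If a fixed function $s$ satisfies $\|s\|_1\le\mu$ and $\|S_bs\|_\infty\le C_1\mu/v$, where $Nv\ge1$, then*

$$
\Big|\int(\hat g_b-g)s\Big|\le C\mu\big(b^\beta+(Nv)^{-1/2}\big).
$$

*(b) If $Nb^d\ge1$, then $\|\hat g_b-g\|_\infty\le C\big(b^\beta+(Nb^d)^{-1/2}\big)$.*

*Proof.* (a) The integral $\int\hat g_bs$ is the average of the variables $Z_i(S_bs)(X_i)$. Their mean $\int sS_bg$ is within $C\mu b^\beta$ of $\int sg$. They are bounded by $C\mu/v$, and their second moment is at most $C\|S_bs\|_\infty\|S_bs\|_1\le C\mu^2/v$. Bernstein's inequality with $x$ of order $\log n$ gives the claim.

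(b) Fix a basis of the polynomials of degree less than $\beta$ on the unit cube. Rescale each element to each cube of side $b$, and multiply it by $b^{-d}$. Apply (a) to these at most $CN$ functions, with $\mu=C$ and $v=b^d$. By equivalence of norms on polynomials, this bounds $\|\hat g_b-S_bg\|_\infty$. Adding the bias completes the proof. ∎

## Appendix B. Proofs of the Upper Bounds

*Proof of Theorem 1.* Let $(\hat f_j)$ be a tree representing $\hat\pi$, and put $\pi^\circ=\pi_{f_J^*}\in\Pi$. By (2) and the definition of $J$,

$$
L(\pi^\circ)\le Ch_J^{1+1/\bar\zeta}\le Ch_J\tau_J .
$$

The gap-weighted loss of $\pi$ equals $\int\hat\Delta_+-\int\hat\Delta\pi$. Thus $\int\hat\Delta(\hat\pi-\pi^\circ)\ge0$, which gives

$$
L(\hat\pi)\le L(\pi^\circ)+\int(\hat\Delta-\Delta)(\hat\pi-\pi^\circ). \tag{6}
$$

**Decomposition into slabs.** Let $j_0$ be the least $j$ with $h_j\le\tau_j^\zeta$. By (3) and $\zeta\le\bar\zeta$, we have $1\le j_0\le J$. Write

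$$
\hat\pi-\pi^\circ=\big(\pi_{\hat f_{j_0}}-\pi_{f^*_{j_0}}\big)+\sum_{j=j_0+1}^J\Big[\big(\pi_{\hat f_j}-\pi_{\hat f_{j-1}}\big)-\big(\pi_{f^*_j}-\pi_{f^*_{j-1}}\big)\Big].
$$

By the definition of a tree, each difference inside the sum is a sum of level-$j$ slabs of total size at most $Ch_j$.

The first difference is a sum of level-$j_0$ slabs. On a cube, the supremum of the absolute value of a polynomial of bounded degree is at most $C$ times its average. The total size of these slabs is therefore at most

$$
h_{j_0}+C\|\hat f_{j_0}-f^*_{j_0}\|_1\le C(h_{j_0}+D),\qquad D:=\|\hat f_J-f^*\|_1=\nu\{\hat\pi\ne\pi^*\}.
$$

Here we used $\|\hat f_{j_0}-\hat f_J\|_\infty\le Ch_{j_0}$ and the fact that $\hat f_J$ and $f^*$ take values in $[0,1]$.

Every slab satisfies $\|s\|_1\le\mu(s)$, so $|\int(\hat\Delta-\Delta)s|\le(C_1\tau_{j(s)}+\eta)\mu(s)$. Hence (6) gives

$$
L(\hat\pi)\le C'(\tau_{j_0}+\eta)D+C'\sum_{j=j_0}^Jh_j(\tau_j+\eta).
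$$

**Use of the action gap.** By A3, $D\le B\varepsilon^\zeta+L(\hat\pi)/\varepsilon$ for every $\varepsilon>0$. Choose $\varepsilon=2C'(\tau_{j_0}+\eta)$. The first term above is then at most $C(\tau_{j_0}+\eta)^{1+\zeta}+L(\hat\pi)/2$. Also,

$$
\eta\sum_{j\ge j_0}h_j\le C\eta\tau_{j_0}^\zeta\le C(\tau_{j_0}+\eta)^{1+\zeta}.
$$

By (3) and the minimality of $j_0$, we have $\tau_{j_0}^\zeta\le C\tau_{j_0-1}^\zeta\le Ch_{j_0}$. It follows that

$$
L(\hat\pi)\le C\eta^{1+\zeta}+C\sum_{j=j_0}^Jh_j\tau_j. \tag{7}
$$

**The cost of one level.** Fix $j_0\le j\le J$. Monotonicity gives $h_j\le\tau_j^\zeta$. The minimality of $J$ gives $h_j>2^{-\alpha}\tau_{j-1}^{\bar\zeta}\ge c\tau_j^{\bar\zeta}$. So there is $\xi\in[\zeta,\bar\zeta]$ with $c\tau_j^\xi\le h_j\le\tau_j^\xi$.

Let $b$ be the largest power of two with $b^\beta\le\tau_j/2$. By (3), it lies in $[n^{-1/\beta},1]$. Since $w_j=h_j^{1/\alpha}$, we have $v_j(b)\ge c\tau_j^{\kappa(\xi)}$. The definition of $\tau_j$ now gives

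$$
\tau_j\le\tfrac12\tau_j+C\big(N\tau_j^{\kappa(\xi)}\big)^{-1/2}.
$$

Thus $\tau_j\le CN^{-1/(2+\kappa(\xi))}$ and $h_j\tau_j\le\tau_j^{1+\xi}\le CN^{-E}$. Substituting in (7) and using $J\le C\log n$ proves the theorem. ∎

The next lemma shows that PolicyEval supplies what Theorem 1 requires. Put $\eta_n=1/n$ in the rollout model and $\eta_n=\gamma(b_*^\beta+N^{-1/2})$ in the batch model.

**Lemma 6.** *Assume A1–A4. For any fixed policy $\pi$, with probability at least $1-n^{-2}$, the output of $\mathrm{PolicyEval}(\pi)$ satisfies*

$$
\hat\Delta-\Delta_{Q^\pi}=e_1+e_2,\qquad\|e_1\|_{\mathrm{slab}}\le C,\qquad\|e_2\|_\infty\le C\eta_n .
$$

*Also, $L(\pi_0)\le C(\log n)^{-1/2}$ with probability at least $1-n^{-2}$.*

*Proof.* We apply Lemma 5 at most $n^C$ times, each time conditionally on the earlier data. We take $\lambda$ large enough for a union bound.

**Targets.** We first show that the variables $Z_i$ of Step 2 are bounded by $C$, and that their regression function $g$ satisfies

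$$
\|g\|_{C^\beta}\le C,\qquad\|g-\Delta_{Q^\pi}\|_\infty\le C\eta_n. \tag{8}
$$

With rollouts, $g=\Delta_Q$ for $Q=(T^\pi)^K0$. Then (8) follows from A1 and $\gamma^K\le1/n$.

In the batch model, suppose that $\|Q_l\|_\infty\le2/(1-\gamma)$, and put $D_l=Q_{l+1}-T^\pi Q_l$. Then $Q_{l+1}(\cdot,a)$ is the estimator of Lemma 5 for the function $(T^\pi Q_l)(\cdot,a)$, whose $C^\beta$ norm is at most $C$ by A1. Part (b) gives

$$
\|D_l\|_\infty\le C(\log n)^{-1/2}\le1. \tag{9}
$$

Therefore $\|Q_{l+1}\|_\infty\le2+2\gamma/(1-\gamma)=2/(1-\gamma)$. By induction, these bounds hold for all $l$.

Let $p(\cdot|x,a)\le B$ be the transition density. For each $a'\in\{0,1\}$, apply part (a) to $D_l(\cdot,a')$ with $s=p(\cdot|x,a)\mathbb I\{\pi=a'\}$ and $\mu=v=1$. This gives

$$
|(P^\pi D_l)(x,a)|\le C(b_*^\beta+N^{-1/2})
$$

simultaneously for both actions and all $x$ in a grid of mesh $n^{-\bar\zeta}$. By A1 and (9), $P^\pi D_l$ is $(1/\bar\zeta)$-Hölder in $x$ with constant $C$, so the bound extends to all $x$. Since

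$$
Q_{l+1}-Q^\pi=D_l+\gamma P^\pi(Q_l-Q^\pi),
$$

applying $P^\pi$ and iterating yields $\|P^\pi(Q_K-Q^\pi)\|_\infty\le C(b_*^\beta+N^{-1/2})$. Finally, $g=\Delta_{T^\pi Q_K}$ and $T^\pi Q_K-Q^\pi=\gamma P^\pi(Q_K-Q^\pi)$. This proves (8).

**Multiscale fit.** Consider a slab $s$ of level $j$, and write $\mu(s)=w_j^{d-1}H$, where $H\ge h_j$. The integral of $|s|$ over a cube of side $b$ is at most $(w_j\wedge b)^{d-1}(H\wedge b)$. Hence

$$
\|S_bs\|_\infty\le\frac{C(w_j\wedge b)^{d-1}(H\wedge b)}{b^d}=\frac{C\mu(s)}{(w_j\vee b)^{d-1}(H\vee b)}\le\frac{C\mu(s)}{v_j(b)}.
$$

As $Nv_j(b_j)\ge\tau_j^{-2}\ge1$, Lemma 5(a) gives $|\int(\hat g_{b_j}-g)s|\le C\tau_j\mu(s)$ for all slabs simultaneously.

The orthogonal projection of $g$ onto the span of the slabs has the same slab integrals as $g$. So the minimum of (5) is at most $C$, and the triangle inequality gives $\|\hat\Delta-g\|_{\mathrm{slab}}\le2C$. Take $e_1=\hat\Delta-g$ and $e_2=g-\Delta_{Q^\pi}$.

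**Initialization.** The proof of (9) also applies with the Bellman optimality operator in place of $T^\pi$. Contraction gives $\|Q_K-Q^*\|_\infty\le C(\log n)^{-1/2}$. The greedy policy satisfies $L(\pi_0)\le2\|Q_K-Q^*\|_\infty$. ∎

*Proof of Theorem 2.* The performance difference identity [19] states that

$$
V^*(x)-V^\pi(x)=\mathbb E\sum_{l\ge0}\gamma^l\,|\Delta(X_l)|\,\mathbb I\{\pi(X_l)\ne\pi^*(X_l)\},
$$

where the trajectory starts at $x$ and follows $\pi$. By A4, every state after the first has density at most $B$. Since $Q^*-Q^\pi=\gamma P(V^*-V^\pi)$, we obtain

$$
L(\pi)\le\mathrm{Loss}(\pi)\le\frac{BL(\pi)}{1-\gamma},\qquad\|Q^*-Q^\pi\|_\infty\le\frac{BL(\pi)}{1-\gamma}. \tag{10}
$$

Write $L_k=L(\pi_k)$ and $\varepsilon_n=N^{-E}\log n+\eta_n^{1+\zeta}$. Each iteration uses fresh data. So, outside an event of probability $(K+1)n^{-2}$, Lemma 6 holds at initialization and at every iteration. By (10), Theorem 1 then applies at iteration $k$ with $\eta=C(\eta_n+L_k)$, and gives

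$$
L_{k+1}\le C_2\big(\varepsilon_n+L_k^{1+\zeta}\big).
$$

Let $\rho_n=\max\{C(\log n)^{-1/2},2C_2\varepsilon_n\}$, so that $L_0\le\rho_n$ and $\rho_n\to0$. For large $n$ we have $C_2\rho_n^\zeta\le1/3$. By induction, $L_k\le\rho_n$ and $L_{k+1}\le C_2\varepsilon_n+L_k/3$ for all $k$. Thus $L_K\le2C_2\varepsilon_n+1/n$. The exceptional event contributes at most $C/n$ to the expected loss.

Finally, $N\asymp n/\log^3n$ and $b_*^d\asymp\log^4n/n$. Taking $\xi=\bar\zeta$ in (1) shows that $E<1$, and taking $\xi=\zeta$ shows that $E\le(1+\zeta)/2$. Substituting these facts into $\varepsilon_n$ and using (10) gives both claims. ∎

## Appendix C. Proofs of the Lower Bounds

*Proof of Theorem 3.* We use Assouad's method. In all our MDPs, $P(\cdot|x,a)=\nu$, and the reward is $\pm1$ with mean $(a-\frac12)\Delta_\omega(x)$. Here $\omega$ is a vector of signs and $|\Delta_\omega|\le3/2$. Then $\Delta=\Delta_\omega$ and A4 holds. Assumption A1 reduces to a bound on $\|\Delta_\omega\|_{C^\beta}$.

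**Reduction to testing.** Suppose that the family has the following properties for some $t,h>0$.

(i) Flipping one sign changes $\Delta_\omega$ by at most $Ct$, and only on a set of measure at most $C/(nt^2)$.

(ii) There are disjoint sets $U_I$, one for each sign, of total measure at least $ch$, such that $-\omega_I\Delta_\omega\ge ct$ on $U_I$.

In either data model, each transition starts from one of two uniform draws, so its starting state has density at most $2$. By (i) and the chain rule, the laws of the data under neighboring sign vectors have Kullback–Leibler divergence $\mathrm{KL}\le C$.

The Bretagnolle–Huber inequality [20, Chapter 2] states that the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$. Apply it to the learner's action at each $x\in U_I$, integrate over $x$, and average over $\omega$. By (ii) and (10), the average expected loss is at least $cth$.

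**Construction for part 1.** Let $\xi$ attain the minimum in (1), and put

$$
t=n^{-1/(2+\kappa(\xi))},\qquad h=t^\xi,\qquad b=t^{1/\beta}.
$$

Then $th=n^{-E}$. Partition $[0,1]^{d-1}$ into cubes $I$ of side $w$, where $b\vee h^{1/\alpha}\le w\le2(b\vee h^{1/\alpha})$. Let

$$
\varphi(u)=\tfrac14\prod_{i<d}\exp\Big(4-\frac1{u_i(1-u_i)}\Big)
$$

on the open unit cube, and $\varphi=0$ elsewhere. Its maximum is $1/4$, and all its positive powers are smooth. Let $\varphi_I$ be $\varphi$ with its argument rescaled to $I$, and let $\varphi_\omega=\sum_I\omega_I\varphi_I$. The switching surface will be $f^*=\frac12+h\varphi_\omega$. Its $C^\alpha$ norm is bounded because $h\le w^\alpha$.

Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$, vanishes outside $[-2,2]$, and has $|\psi'|\le2$. Write $y=z-\frac12$ and $G_q(y)=\operatorname{sign}(y)|y|^q$. The constants in the following verifications do not depend on $B$.

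*Case 1: $\xi\le1/\beta$.* Here $h\ge b$. Put $q=1/\xi\ge\beta$, so that $G_q$ is locally $\beta$-Hölder, and define

$$
\Delta_\omega=G_q\big(y-h\varphi_\omega(u)\psi(y/h)\big).
$$

The argument of $G_q$ increases in $y$ with slope at least $1/2$ and vanishes at $y=h\varphi_\omega(u)$. This gives A2. It also gives A3, since

$$
\nu\{|\Delta_\omega|\le\varepsilon\}\le\min\{1,4\varepsilon^\xi\}\le4\varepsilon^\zeta .
$$

Since $h^q=t$, the difference $\Delta_\omega-G_q(y)$ is $t$ times a sum of disjointly supported copies of the two fixed $\beta$-Hölder functions $G_q(y\mp\varphi(u)\psi(y))-G_q(y)$. The copies have width $w$ and height of order $h$. The $C^\beta$ norm of the difference is thus at most $Ct(w\wedge h)^{-\beta}\le C$, which gives A1.

*Case 2: $\xi>1/\beta$.* Here $\beta>1$, $\zeta\le\xi\le1$ and $t\le h<b$. Put $q=1/\zeta\ge1$, and define

$$
G(y)=\frac th\,y+G_q(y),\qquad\Delta_\omega=G(y)-G\big(h\varphi_\omega(u)\big)\psi(y/b).
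$$

Admissibility and $t\le h$ give $\|G\|_{C^\beta}\le C$ on $[-\frac12,\frac12]$. Moreover,

$$
G(h\varphi_\omega)=\sum_I\omega_I\big(t\varphi_I+h^q\varphi_I^q\big),\qquad h^q\le t.
$$

So the second term of $\Delta_\omega$ has $C^\beta$ norm at most $Ctb^{-\beta}=C$, which gives A1.

Let $y_0=h\varphi_\omega(u)$. For $|y|\le b$, we have $\Delta_\omega=G(y)-G(y_0)$. This has the sign of $y-y_0$ and absolute value at least $2^{1-q}|y-y_0|^q$. For $|y|>b$, convexity of $G$ on $[0,\infty)$ gives $|G(y_0)|\le G(h)/4\le|G(y)|/4$. So $\Delta_\omega$ again has the sign of $y-y_0$, and $|\Delta_\omega|\ge\frac34|y|^q$. These facts give A2 and A3.

In both cases $|\Delta_\omega|\le3/2$. Flipping $\omega_I$ changes $\Delta_\omega$ by at most $Ct$, on a set of measure at most

$$
4w^{d-1}(h\vee b)\le Ct^{\kappa(\xi)}=\frac{C}{nt^2}.
$$

This is (i). Property (ii) holds with $U_I=\{\varphi_I(u)\ge\frac18,\ |y|\le\frac h{16}\}$. Part 1 follows.

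**Part 2.** Put $t=n^{-1/(2+d/\beta)}$ and $h=t^\zeta$, so that $th=n^{-E_V}$. If $\beta\zeta\ge1$, use the construction above with $\xi=\zeta$ and $w\asymp b=t^{1/\beta}$. The constraint $w\ge h^{1/\alpha}$ was needed only for A2. Each flip now affects a set of measure $Cb^d=C/(nt^2)$, as required.

If $\beta\zeta<1$, we stack many crossings. Put $q=1/\zeta>\beta$. Choose $b\asymp t^{1/\beta}$ with $1/b$ an integer, take $w=b$, and choose an even integer $M\asymp h/b$. Let $\sigma$ be a smooth function that equals $\cos(\pi y)$ for $y\le M$ and lies in $[\frac12,1]$ for $y\ge M$, with each derivative bounded uniformly in $M$. Define

$$
F_\omega=\sigma(z/b)-\sum_I\sum_{k=0}^{M-1}\omega_{I,k}\,\varphi_I(u)\,\psi\big(4(z/b-k-\tfrac12)\big),
$$

$$
\Delta_\omega=t\,G_q(F_\omega)+(z-Mb)_+^q .
$$

As a function of $x/b$, $F_\omega$ has uniformly bounded derivatives of each order. Hence $\|\Delta_\omega\|_{C^\beta}\le C(1+tb^{-\beta})\le C$, and A1 holds.

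Where $|z/b-k-\frac12|\le\frac14$ for some $k<M$, the function $F_\omega$ is monotone in $z$ with slope at least $1/b$ in absolute value. Elsewhere $|F_\omega|\ge1/4$. For $z\ge Mb$, we have $\Delta_\omega\ge(z-Mb)^q$. Therefore

$$
\nu\{|\Delta_\omega|\le\varepsilon\}\le CMb\,(\varepsilon/t)^\zeta+\varepsilon^\zeta\le C\varepsilon^\zeta,
$$

and A3 holds.

Each sign affects one cube of side $b$, which gives (i). Property (ii) holds for the sets $\{\varphi_I(u)\ge\frac18,\ |z/b-k-\frac12|\le\frac1{64}\}$, whose total measure is of order $Mb\asymp h$. Part 2 follows.

**Part 3.** Fix any $\xi\ge\zeta$. Use the function of Case 1 with $q=1/\xi$, $t=n^{-1/(2+\xi(1+\theta))}$, $h=t^\xi$ and $w\asymp h^{1/\alpha}$. The conditions $q\ge\beta$ and $w,h\ge b$ were needed only for A1. Each flip affects a set of measure $Cw^{d-1}h\le C/(nt^2)$. The loss is thus at least $c_\xi n^{-(1+\xi)/(2+\xi(1+\theta))}$. Since $\xi\ge\zeta$ is arbitrary, part 3 follows. ∎

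*Proof of Corollary 4.* The first claim combines Theorems 2 and 3.

We have $\kappa(\xi)\le d/\beta$, with equality exactly when $\beta\xi\ge\max\{1,\alpha\}$. The function $(1+\xi)/(2+d/\beta)$ is strictly increasing. Hence $E\ge E_V$, with strict inequality exactly when $\beta\zeta<\max\{1,\alpha\}$.

Similarly, $\kappa(\xi)\le\xi(1+\theta)$, with equality exactly when $\beta\xi\le\min\{1,\alpha\}$. Hence $E\ge E_\Pi$. If $\alpha<d-1$, the function $(1+\xi)/(2+\xi(1+\theta))$ is strictly decreasing, so its infimum is not attained and $E>E_\Pi$. If $\alpha\ge d-1$, this function is nondecreasing and $\min\{1,\alpha\}=1$. In that case $E>E_\Pi$ exactly when $\beta\zeta>1$. ∎
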